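# The Second-Order Sample Complexity of Pure Exploration with Infinitely Many Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence pure exploration when an instance may have many correct answers, possibly a continuum, as in estimating a function of the arm means to a given precision. With $L=\log(1/\delta)$, the optimal expected sample size is known to be $T^*L+o(L)$. We reduce the remainder to $O(\log L)$ for every semialgebraic problem and almost every instance. Under a non-degeneracy condition, we show that the optimum is $T^*L+\kappa\log L+O(\log\log L)$, and we express $\kappa$ through the dual multipliers and two ranks attached to each binding alternative. One two-phase algorithm attains both upper bounds, and the lower bounds hold for every algorithm on average over any neighborhood. While $\kappa\ge T^*/2$ for finitely many answers, $\kappa$ can be negative for a continuum. It equals $-T^*/2$ for estimating means and smooth functionals, and it takes both signs for estimating the largest mean.

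## 1 Introduction

In pure exploration, a learner samples from $K$ unknown distributions until it can answer a question about their means with error probability at most $\delta$. The problem goes back to Chernoff (1959). Garivier and Kaufmann (2016) determined the leading term $T^*\log(1/\delta)$ of its sample complexity for best-arm identification. Many questions, however, have more than one correct answer. Degenne and Koolen (2019) treated finite answer sets, which cover the search for an $\varepsilon$-optimal arm. The answer set is a continuum in Monte Carlo estimation (Dagum et al., 2000), in finding an approximate Nash equilibrium, and in estimating the largest of several means, a basic step in planning (Kaufmann et al., 2018).

Two existing works are closest to ours. Poiani et al. (2025a) give a lower bound and a matching algorithm for infinite answer sets. With $L=\log(1/\delta)$, both have an unquantified remainder $o(L)$. Poiani et al. (2025b) give finite-confidence upper bounds for finite answer sets, with remainders polynomial in $L$. For a continuum of answers, these results leave open the order of the second term and even its sign. We compare with them further after stating our bounds.

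We determine this term from the primal and dual solutions of the program that defines $T^*$. Each binding alternative requires a certain amount of evidence, and its dual multiplier converts evidence into samples. We show that the amount required is
$$L+\tfrac12(K-r-b)\log L .$$
Here $r$ counts the directions in which the alternative moves with the instance, and $b$ counts the directions in which the boundary of the error region moves with the answer. The second quantity vanishes for finite answer sets. It is the reason an estimation algorithm can use fewer than $T^*L$ samples.

Our algorithm has two phases. The first locates a region on which the optimal allocation is smooth. The second recomputes the required sample sizes after every observation and meets all of them at nearly the same time.

**Other related literature:** For one-sided tests of a single parameter, Pollak (1978) found the second-order term $+\frac12\log L$. For one Gaussian mean, Stein and Wald (1947) proved that the fixed-sample confidence interval is optimal, which gives $-\frac12\log L$. Our formula contains both coefficients. Keener (1984) and Lalley and Lorden (1986) studied second-order efficient designs for finitely many simple hypotheses. We use two techniques that Li et al. (2021) developed for bandits with knapsacks: leave-one-arm-out optimal values, and an identification phase followed by re-solving against the remaining resources. Our largest-deficit rule is a form of the direct tracking of Garivier and Kaufmann (2016).

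## 2 Model and Setup

The $i$-th pull of arm $a\in[K]$ returns $Y_{a,i}$. These variables are independent, and $Y_{a,i}$ follows the member with mean $\theta_a$ of a fixed one-parameter natural exponential family. The unknown instance $\theta$ lies in $\Theta=I^K$, where $I$ is a compact interval in the interior of the range of means. Let $d(\cdot,\cdot)$ be the Kullback–Leibler divergence, $v(\cdot)$ the variance function, and $\sigma^2=\max_I v$. Then $d(u,u')\ge (u-u')^2/(2\sigma^2)$ on $I^2$.

A problem consists of an answer set $X$ and a set $W\subset\Theta\times X$ of pairs for which the answer is wrong. Write $\mathrm{Alt}(x)=\{\lambda:(\lambda,x)\in W\}$. An algorithm, possibly randomized, pulls arms adaptively, stops at time $\tau$, and returns $\hat x$. It is *$\delta$-correct* if
$$\mathbb P_\lambda\big(\tau<\infty,\ \lambda\in \mathrm{Alt}(\hat x)\big)\le\delta\quad\text{for all }\lambda\in\Theta .$$

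**Assumption 1.** $X$ is a compact subset of a Euclidean space, $W$ is relatively open in $\Theta\times X$, and both are definable. No set $\mathrm{Alt}(x)$ is empty.

*Definable* means globally subanalytic. This includes semialgebraic sets and sets described by analytic functions restricted to compact boxes, such as $d$ on $I^2$. The assumption thus covers $\varepsilon$-optimal arms, $\varepsilon$-Nash equilibria of a matrix with noisy entries, and $\varepsilon$-estimates of any continuous semialgebraic function. Its last condition only excludes problems that need no samples. We use the following facts (van den Dries and Miller, 1996).

- Definability is preserved by Boolean operations and quantifiers, and every definable family of nonempty sets has a definable selection.
- A definable set has a null boundary, and a definable function on an open set is smooth outside a closed definable null set.
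- A definable function with $h(\eta)\to0$ as $\eta\downarrow0$ satisfies $|h(\eta)|\le\eta^\alpha$ for some $\alpha>0$ and all small $\eta$.

For $n\in\mathbb R_+^K$, put $|n|=\sum_a n_a$ and $D_n(\theta,\lambda)=\sum_a n_a d(\theta_a,\lambda_a)$. The first-order constant is
$$T^*(\theta)=\min_{n\ge0,\ x\in X}\ |n|\quad\text{s.t.}\quad G(n,x,\theta):=\inf_{\lambda\in \mathrm{Alt}(x)}D_n(\theta,\lambda)\ge1. \tag{1}$$
Since $W$ is open, $G$ is upper semicontinuous, so the minimum is attained when it is finite.

Throughout, $\|\cdot\|$ is the maximum norm, $N_a$ is the number of pulls of arm $a$, and $\hat\theta_a(k)$ is the average of its first $k$ samples, projected onto $I$. We write $\hat\theta=(\hat\theta_a(N_a))_a$ and $M_a(k)=\sum_{i\le k}(Y_{a,i}-\theta_a)$. Positive constants $c,C$ do not depend on $L$ and may change between lines. We take $L$ to be large.

## 3 Primal-Dual Structure of the Problem

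### 3.1 Binding Alternatives

Consider minimizing a smooth function $\varphi(z)$ subject to smooth constraints $g(z)\ge0$. We call $z^*$ a *non-degenerate minimizer* if:

- $g(z^*)=0$ and the gradients $\nabla g_i(z^*)$ are linearly independent;
- $\nabla\varphi(z^*)=\sum_i y_i\nabla g_i(z^*)$ with every $y_i>0$;
- the Hessian of $\varphi-y\cdot g$ is positive definite on $\ker Dg(z^*)$.

If the data depend smoothly on a parameter, then $z^*$ and $y$ extend smoothly to nearby parameters and remain non-degenerate. Also, $y$ is the derivative of the optimal value with respect to the right-hand side (Fiacco, 1976).

The next assumption is needed only for the exact coefficient. The set $\Theta_1$ may be empty.

**Assumption 2.** $\Theta_1\subset\operatorname{int}\Theta$ is an open definable set, and the following hold at each $\theta\in\Theta_1$.

(a) Program (1) has a unique solution $(n^*,x^*)$, and every $n^*_a$ is positive. Near $x^*$, the set $X$ is a smooth manifold, possibly of dimension zero, on which we use local coordinates.

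(b) The minimum of $D_{n^*}(\theta,\lambda)$ over $\{\lambda:(\lambda,x^*)\in\overline W\}$ is attained at finitely many points $\lambda_1,\dots,\lambda_J$, all in $\operatorname{int}\Theta$. Near $(\lambda_j,x^*)$ we have $W=\{g_j>0\}$ for a smooth map $g_j$ with $p_j$ components. The point $\lambda_j$ is a non-degenerate minimizer subject to $g_j(\cdot,x^*)\ge0$. For nearby $(n,x,u)$, denote the corresponding local minimizer of $D_n(u,\cdot)$ by $\lambda_j(n,x,u)$ and its value by $G_j(n,x,u)$.

(c) The point $(n^*,x^*)$ is a non-degenerate minimizer of $|n|$ subject to $G_j(n,x,\theta)\ge1$ for $j\le J$. Denote its multipliers by $y_j(\theta)$.

(d) The derivative of $x^*(\cdot)$ is onto. The map $\lambda_j^*(u)=\lambda_j(n^*(u),x^*(u),u)$ has constant rank $r_j$ near $\theta$. The matrix $\partial_xg_j$ has constant rank $b_j$ on $\{g_j=0\}$ near $(\lambda_j,x^*)$.

The maps in (d) are well defined by the following lemma.

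**Lemma 1.** *Suppose (a)–(c) hold at $\theta$. Then the solution of (1) is unique and smooth near $\theta$, and $\sum_jy_j=T^*$. Let $V_j$ be sufficiently small neighborhoods of the points $\lambda_j$. For $(n,x,u)$ near $(n^*,x^*,\theta)$ we have $G=\min_jG_j$, and each $\lambda\in\mathrm{Alt}(x)$ either satisfies $D_n(u,\lambda)\ge1+c$ or lies in some $V_j$ and satisfies*
$$D_n(u,\lambda)\ge G_j(n,x,u)+c\|\lambda-\lambda_j(n,x,u)\|^2+c\|g_j(\lambda,x)\|. \tag{2}$$

### 3.2 Key Parameters

On $\Theta_1$, define
$$e_j=\frac{K-r_j-b_j}{2},\qquad \kappa(\theta)=\sum_{j=1}^J y_j(\theta)\,e_j. \tag{3}$$

To interpret $e_j$, fix the true parameter $\lambda$ and ask which estimates $u$ can mislead the learner. By (2), the relevant ones have $\lambda_j^*(u)$ within $L^{-1/2}$ of $\lambda$, and place the boundary of $\mathrm{Alt}(x^*(u))$ within $1/L$ of $\lambda$. They fill a volume of order $L^{-(r_j+b_j)/2}$. The density of the estimate has a prefactor $L^{K/2}$, and the product of the two is $L^{e_j}$.

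If $X$ is finite, then $b_j=0$ and $r_j\le K-1$, so $\kappa\ge T^*/2$.

### 3.3 Regular Instances

Let $T_{-a}$ be the value of (1) with the extra constraint $n_a=0$. Call arm $a$ *essential* at $\theta$ if $T_{-a}(\theta)>T^*(\theta)$.

**Lemma 2.** *There is an open set $\Theta_0\subset\operatorname{int}\Theta$, of full measure in $\{T^*<\infty\}$, that contains $\Theta_1$ and avoids its boundary. On $\Theta_0$ one can select solutions $(n^*(\theta),x^*(\theta))$ of (1) so that, on every closed cube $U\subset\Theta_0$:*

1. *$n^*$ is smooth and has a constant support $S$, and $(n^*,x^*)$ depends only on $\theta_S$;*
2. *the set $E$ of essential arms is constant, and $T^*$ depends only on $\theta_E$.*

### 3.4 Concentration

**Lemma 3.** *The following bounds hold uniformly over the true parameter.*

(a) $\mathbb P_\theta\big(\exists k\ge k_0:|\hat\theta_a(k)-\theta_a|\ge\varrho\big)\le2e^{-k_0\varrho^2/(2\sigma^2)}$. *Hence* $\mathbb E_\theta\sup_{k\ge k_0}|\hat\theta_a(k)-\theta_a|^2\le C/k_0$.

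(b) *If $cL\le k\le CL$ and $u$ lies in a fixed compact subset of $\operatorname{int}I$, then*
$$\mathbb P_\lambda\big(|\hat\theta_a(k)-u|\le1/L\big)\le CL^{-1/2}e^{-kd(u,\lambda_a)}.$$

(c) *For fixed $\gamma>0$,* $\mathbb P_\theta\big(\sup_k(|M_a(k)|-\gamma k)> z\big)\le2e^{-cz}$.

Part (b) is a local form of the estimate of Bahadur and Rao (1960).

## 4 Two-Phase Algorithm

A *chart* is a closed cube $U\subset\Theta_0$ with rational vertices. A chart inside $\Theta_1$ must also be small enough for Lemma 1 and the local constructions of Appendices C1 and D3. The interiors of the charts cover $\Theta_0$. Fix a list $U_1,U_2,\dots$ in which every chart occurs infinitely often.

Each chart carries a *plan*, which assigns target sample sizes $A(u)$ and an answer $x_L(u)$ to every $u\in U$.

- If $U\cap\Theta_1=\emptyset$, put $A(u)=(L+K\log L)\,n^*(u)$ and $x_L(u)=x^*(u)$.
- If $U\subset\Theta_1$, let $(A(u)/L,\,x_L(u))$ be the solution near $(n^*(u),x^*(u))$ of
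$$\min|n|\quad\text{s.t.}\quad L\,G_j(n,x,u)\ge\beta_j:=L+e_j\log L+(2K+2)\log\log L,\quad j\le J.$$

In both cases the plan depends only on $u_S$. The map $A$ is $CL$-Lipschitz, and $cL\le A_a\le CL$ for $a\in S$. Since the multipliers are derivatives of the optimal value,
$$|A(u)|=T^*(u)L+\bar\kappa(u)\log L+O(\log\log L), \tag{4}$$
where $\bar\kappa=\kappa$ on $\Theta_1$ and $\bar\kappa=KT^*$ elsewhere.

Let $\Gamma$ be a regular grid, with spacing between $1/(2L)$ and $1/L$, on the projection of $U$ to the coordinates in $S$. Put $\varrho_m=\sigma\sqrt{6/m}$. Each chart also has a threshold $L(U)$, fixed in Appendix C1. None of these objects depends on the unknown instance.

**Algorithm 1.**

*Phase I: locating a chart.*

1. For $m=1,\dots,\lfloor\log L\rfloor$, pull every arm until it has $m\lceil\log L\rceil$ samples. If $L\ge L(U_m)$ and $U_m$ contains the cube of radius $3\varrho_m$ about $\hat\theta$, accept $U=U_m$ and go to step 3.
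2. If no chart was accepted, run the fallback and return its answer.

*Phase II: meeting the targets.*

3. Pull each arm $a\in S$ until $N_a\ge\frac12\min_UA_a$.
4. While $\hat\theta\in U$ and some deficit $\Delta_a=A_a(\hat\theta)-N_a$, $a\in S$, is positive, pull an arm with the largest deficit.
5. If $\hat\theta\in U$ and $N_a\le A_a(\hat\theta)+\log^2L$ for all $a\in S$, return $x_L(u)$, where $u\in\Gamma$ is nearest to $\hat\theta_S$. Otherwise run the fallback.

*Fallback.* In epoch $i=1,2,\dots$, draw $2^i\lceil L\rceil$ fresh samples from each arm. Form the cube about their projected averages with radius
$$\sigma\sqrt{2(L+i+\log 4K)/(2^iL)}.$$
If some answer is correct at every point of $\Theta$ in this cube, return it.

The targets $A(\hat\theta)$ can fluctuate by order $\sqrt L$ during the run, which is much more than the term we seek. Step 4 recomputes them after every pull, so that later pulls compensate for earlier fluctuations.

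## 5 Sample Complexity Analysis

In Propositions 1, 3 and 4, the bounds are uniform over $\theta$ in any fixed compact set $Q\subset\Theta_0$.

### 5.1 Analysis of Phase I

**Proposition 1.** *There is an $m_0$ such that, with probability at least $1-L^{-2}$, Phase I accepts a chart by stage $m_0$, and this chart contains $\theta$ and all estimates of Phase II. The fallback is $\delta/2$-correct and uses $O(L)$ samples in expectation.*

### 5.2 Analysis of Phase II

**Proposition 2.** *Algorithm 1 is $\delta$-correct.*

When $e_j<0$, the algorithm can stop while the likelihood ratio against a wrong instance is still below $1/\delta$. The usual martingale proof of correctness therefore does not apply. We instead sum local large-deviation bounds over the states in which step 5 can return a wrong answer.

**Proposition 3.** *There is an event $\mathcal E$ of probability $1-O(L^{-2})$, contained in the event of Proposition 1, on which the final overshoot $\Omega=\max_{a\in S}(N_a-A_a(\hat\theta))$ is at most $C\log L$. Moreover, $\mathbb E_\theta[\Omega\mathbf 1_{\mathcal E}]=O(\log\log L)$.*

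The reason is that every arm in $S$ is pulled during the last $O(\log L)$ steps. Only the noise in this short window can cause an overshoot.

### 5.3 Upper and Lower Bounds

The next two propositions are our main results.

**Proposition 4.** *For $\theta\in\Theta_0$, Algorithm 1 satisfies*
$$\mathbb E_\theta\tau\le T^*(\theta)L+O(\log L).$$
*For $\theta\in\Theta_1$, it satisfies*
$$\mathbb E_\theta\tau\le T^*(\theta)L+\kappa(\theta)\log L+O(\log\log L).$$

**Proposition 5.** *Let $\pi$ be a continuously differentiable probability density with compact support in $\Theta_0$. There is a constant $C$ such that, for all small $\delta$, every $\delta$-correct algorithm satisfies*
$$\int\big(\mathbb E_\theta\tau-T^*(\theta)L\big)\,\pi(\theta)\,d\theta\ge-C\log L. \tag{5}$$
*If the support lies in $\Theta_1$, then*
$$\int\big(\mathbb E_\theta\tau-T^*(\theta)L-\kappa(\theta)\log L\big)\,\pi(\theta)\,d\theta\ge-C\log\log L. \tag{6}$$

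Thus no algorithm improves on $\kappa$ uniformly over a ball in $\Theta_1$, however small the ball is and even if the algorithm is designed for it. Some averaging is necessary. Already for a one-sided test, a likelihood ratio test tuned to one instance has bounded excess at that instance.

For infinite answer sets, these bounds replace the $o(L)$ remainders of Poiani et al. (2025a) by $O(\log L)$ under Assumption 1 alone. For finite answer sets, they improve the order of the remainders in Degenne et al. (2019) and Poiani et al. (2025b). Those two works give explicit bounds at every instance and allow structured parameter sets. Our bounds are asymptotic and exclude a null set.

### 5.4 Three Estimation Problems

In these examples, $X$ is a compact box large enough to contain all correct answers in its interior.

**Proposition 6.** *In both of the following cases, Assumption 2 holds with $\kappa=-T^*/2$. The optimal sample complexity is therefore $T^*(\theta)\,(L-\frac12\log L)+O(\log\log L)$.*

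(a) *All means. An answer is correct if $|x_a-f(\theta_a)|\le\varepsilon$ for every $a$, where $f$ is analytic near $I$ and $f'>0$. The set $\Theta_1$ consists of all $\theta$ with $f(\theta_a)\pm2\varepsilon\in\operatorname{int}f(I)$ for every $a$.*

(b) *A smooth functional. An answer is correct if $|x-f(\theta)|\le\varepsilon$, where $f:\Theta\to\mathbb R$ is continuous and definable. The set $\Theta_1$ is the interior of a closed cube in $\operatorname{int}\Theta$ near which $f$ is smooth with no vanishing partial derivative. The precision $\varepsilon$ is any fixed number below a threshold that depends on $f$ and the cube.*

Part (a) includes estimating the bias of a coin to additive error, or to relative error by taking $f=\log$.

**Proposition 7.** *Let the arms be Gaussian, and let $x$ be correct if $|x-\max_a\theta_a|\le\varepsilon$. Assumption 2 holds on an open definable set of full measure among the instances with $\max_a\theta_a\pm2\varepsilon\in\operatorname{int}I$.*

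*Let $P=\{a:\theta_a>x^*-\varepsilon\}$, and let $y_0$ be the multiplier of the alternative that lowers these arms to $x^*-\varepsilon$. If the alternative that raises the best arm to $x^*+\varepsilon$ is binding, as it always is for $K\le9$, then*
$$\kappa=\tfrac12\Big((|P|-1)\,y_0-\sum_{a\in P}n_a^*\Big).$$
*Otherwise $\kappa=\frac12\big((|P|-1)\,y_0-T^*\big)$. As the means approach a common value, $\kappa/T^*\to(\sqrt K-2)/2$.*

For nearly equal means, the second-order term is thus negative with at most three arms and positive with at least five.

## 6 Conclusion

We have shown that the second-order term of pure exploration with an arbitrary definable answer set is at most of order $\log\log(1/\delta)$ at almost every instance, and we have computed it at non-degenerate instances. The exact coefficient remains open when optimal answers are not unique or some arms receive zero weight. Our algorithm also relies on a precomputed list of charts, and we make no claim of computational efficiency. It would be useful to attain $\kappa$ with a simple posterior stopping rule.

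## References

- Bahadur, R. R. and Rao, R. R. (1960). On deviations of the sample mean. *Ann. Math. Statist.*
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.*
- Dagum, P., Karp, R., Luby, M. and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*
- Degenne, R. and Koolen, W. M. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Degenne, R., Koolen, W. M. and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*
- Fiacco, A. V. (1976). Sensitivity analysis for nonlinear programming using penalty methods. *Math. Programming*.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Kaufmann, E., Koolen, W. M. and Garivier, A. (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. arXiv:1806.00973.
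- Keener, R. (1984). Second order efficiency in the sequential design of experiments. *Ann. Statist.* 12, 510–532.
- Lalley, S. P. and Lorden, G. (1986). A control problem arising in the sequential design of experiments. *Ann. Probab.*
- Li, X., Sun, C. and Ye, Y. (2021). The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. *ICML*.
- Poiani, R., Bernasconi, M. and Celli, A. (2025a). Pure exploration with infinite answers. arXiv preprint.
- Poiani, R., Bernasconi, M. and Celli, A. (2025b). Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
- Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. *Ann. Statist.*
- Stein, C. and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.*
- Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.*

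## Appendix A. Proofs for Section 3

### A1 Proof of Lemma 1

At a non-degenerate minimizer, the function $\varphi-y\cdot g+C\sum_ig_i^2$ has zero gradient. For large $C$ its Hessian is positive definite. Taylor's formula therefore gives
$$c\|z-z^*\|^2-C\sum_ig_i(z)^2\ \le\ \varphi(z)-\varphi(z^*)-y\cdot g(z)\ \le\ C\|z-z^*\|^2. \tag{7}$$
This holds on a fixed neighborhood, uniformly over nearby parameters.

Apply (7) to the problems in Assumption 2(b). For small $g\ge0$ we have $y\cdot g-C\sum_i g_i^2\ge c\|g\|$, which gives (2). Compactness of $\overline W$ gives the bound $1+c$ outside $\bigcup_jV_j$.

By independence of the gradients, there is a vector $w_j$ such that every component of $(\partial_\lambda g_j)w_j$ is positive near $(\lambda_j,x^*)$. Moving along $w_j$ shows that $\lambda_j(n,x,u)$ lies in the closure of $\mathrm{Alt}(x)$. Hence $G=\min_jG_j$.

The smooth local solution from Assumption 2(c) is thus feasible for (1), so $T^*$ is upper semicontinuous at $\theta$. As $u\to\theta$, any limit of solutions at $u$ is feasible at $\theta$ and costs at most $T^*(\theta)$. It must equal $(n^*,x^*)$. For $u$ near $\theta$, inequality (7) then identifies every solution with the local one.

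Finally, multiply the stationarity condition $1=\sum_jy_j\,\partial G_j/\partial n_a$ by $n_a^*$ and sum over $a$. Each $G_j$ is homogeneous of degree one in $n$, so $T^*=\sum_jy_j$. ∎

### A2 Proof of Lemma 2

For $S\subset[K]$, let $T_S$ be the value of (1) with $n$ supported in $S$. This program involves only $\theta_S$. Where its value is finite, choose a minimizer as a definable function of $\theta_S$.

Let $S(\theta)$ be the first set, in a fixed order, among those of smallest size with $T_S(\theta)=T^*(\theta)$. Select the corresponding minimizer. Its support is exactly $S(\theta)$.

Remove the boundary of $\Theta_1$, the boundaries of the finitely many definable sets on which $(S,E)$ is constant, and the points where $n^*$ is not smooth. This removes a closed null set. Nothing is removed from $\Theta_1$, where $S=E=[K]$ and $n^*$ is smooth.

If $a\notin E$, then $T^*=T_{-a}$ on $U$, and $T_{-a}$ does not depend on $\theta_a$. This proves the last claim. ∎

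### A3 Proof of Lemma 3

(a) An upward deviation is possible only if $\theta_a+\varrho\in I$. When it occurs, the likelihood ratio of $\theta_a+\varrho$ to $\theta_a$ is at least $e^{k_0d(\theta_a+\varrho,\theta_a)}$. Apply Ville's inequality, and treat downward deviations in the same way. Integrating the tail gives the moment bound.

(b) On the event, the sum of the samples is within $C$ of $ku$. The likelihood ratio of $\lambda_a$ to $u$ is therefore at most $Ce^{-kd(u,\lambda_a)}$. Under mean $u$, the event has probability at most $C/\sqrt k$ by the Berry–Esseen theorem.

(c) For small $c>0$, both processes $\exp(\pm cM_a(k)-c\gamma k)$ are supermartingales. Apply Ville's inequality. ∎

## Appendix B. Analysis of Phase I

**Proof of Proposition 1.** By Lemma 3(a), with probability at least $1-2KL^{-3}\log L$ we have
$$|\hat\theta_a(k)-\theta_a|<\varrho_m\quad\text{for all }a,\ m\le\log L,\ k\ge m\log L .$$
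On this event, a chart accepted at stage $m$ contains the cube of radius $2\varrho_m$ about $\theta$. It therefore contains all later estimates.

Every chart is listed infinitely often, and $Q$ is compact. So there is an $m_0$ such that, for each $\theta\in Q$, some $U_m$ with $m\le m_0$ contains the cube of radius $4\varrho_m$ about $\theta$. For large $L$, acceptance occurs by that stage.

In epoch $i$ of the fallback, the cube misses the true parameter with probability at most $\delta e^{-i}/2$. Summing over $i$ proves $\delta/2$-correctness.

If $T^*(\theta)<\infty$, some answer is correct on a neighborhood of $\theta$. Hence, from an epoch that depends only on $Q$, each epoch stops with probability at least $3/4$. The epoch lengths double, so the expected cost is $O(L)$. ∎

## Appendix C. Analysis of Phase II

### C1 Proof of Proposition 2

Fix a chart $U$ and any $\lambda\in\Theta$. Suppose step 5 returns $x_L(u)$ with counts $(k_a)_{a\in S}$. Then, for $a\in S$,
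$$|\hat\theta_a(k_a)-u_a|\le1/L,\qquad A_a(u)-C\le k_a\le A_a(u)+\log^2L+C.$$
For fixed $u$ and $k$, the events on the left are independent across arms. Take a union bound over $(u,k)$ and apply Lemma 3(b). The probability that this chart returns a wrong answer is at most
$$C(\log L)^{2K}L^{-|S|/2}\sum_{u\in\Gamma}\mathbf 1\{\lambda\in\mathrm{Alt}(x_L(u))\}\,e^{-D_{A(u)}(u,\lambda)}. \tag{8}$$

If $U\cap\Theta_1=\emptyset$, every summand is at most $\delta L^{-K}$, and $|\Gamma|\le CL^{|S|}$. So (8) is $O(\delta/\log^2L)$.

Now let $U\subset\Theta_1$. The summands with $D_{A(u)}(u,\lambda)\ge(1+c)L$ contribute $O(\delta/\log^2L)$. For each remaining summand, Lemma 1 gives an index $j$ with $\lambda\in V_j$ and
$$D_{A(u)}(u,\lambda)\ge\beta_j+cL\,q_j(u),\qquad q_j(u)=\|\lambda-\lambda_j^L(u)\|^2+\|g_j(\lambda,x_L(u))\|,$$
where $\lambda_j^L(u)=\lambda_j(A(u)/L,x_L(u),u)$.

We count the grid points at which $q_j$ is small. Differentiating the identity $g_j(\lambda_j^*(u),x^*(u))=0$ gives
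$$\partial_xg_j\,Dx^*=-\partial_\lambda g_j\,D\lambda_j^* .$$
The left side has rank $b_j$, because $Dx^*$ is onto. Its row space lies in that of $D\lambda_j^*$, which has dimension $r_j$. We can therefore form a local coordinate system in $u$ from

- $b_j$ components of $g_j(\lambda_j,x^*(u))$,
- $r_j-b_j$ components of $\lambda_j^*(u)$, and
- $K-r_j$ components of $u$.

Take $U$ and $V_j$ small and $L$ large. Replacing $(\lambda_j,x^*,\lambda_j^*)$ by $(\lambda,x_L,\lambda_j^L)$ then changes the Jacobian only slightly. So the resulting map is bi-Lipschitz on $U$, uniformly in $\lambda\in V_j$ and $L$.

This map sends $\Gamma$ to a $c/L$-separated set. Hence, for every integer $i\ge1$,
$$\#\{u\in\Gamma:q_j(u)\le i/L\}\le C\,i^{b_j}(iL)^{(r_j-b_j)/2}L^{K-r_j}\le Ci^KL^{K-(r_j+b_j)/2}.$$
Sum this bound against $e^{-c(i-1)}$. The contribution of index $j$ to (8) is at most
$$C(\log L)^{2K}L^{e_j}e^{-\beta_j}=C\delta/\log^2L .$$

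All constants are uniform in $\lambda$. Choose $L(U)$ so that, for $L\ge L(U)$, the plan is defined, (8) is at most $\delta/(2\log L)$, and the two phases together use at most $L^2$ samples when $U$ is accepted. At most $\log L$ charts are considered. Adding the error of the fallback gives a total of at most $\delta$. ∎

### C2 Proof of Proposition 3

We begin with a deterministic property of step 4. Write $A(t)$ and $\Delta(t)$ for the targets and deficits at time $t$. Suppose the step ends at time $t_1$ with no positive deficit.

**Lemma 4.** *Suppose $\|A(t)-A(t')\|\le|t-t'|/(4K)+R$ for all $t,t'\in[s,t_1]$. Then*
$$t_1-s\le\tfrac{4K}3\big(\max_a\Delta_a(s)^++R+1\big).$$
*If $s$ is the last time at which arm $a$ is selected, then $\Delta_a(s)\le2+2R$ and $-\Delta_a(t_1)\le2+2R$.*

*Proof.* Put $R'=(t_1-s)/(4K)+R$. An arm is selected only when its deficit is positive. So each arm is selected at most $\max_a\Delta_a(s)^++R'+1$ times during $[s,t_1)$. Summing over arms gives the first claim.

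For the second claim, $\Delta_a(s)$ is the largest deficit at time $s$, and
$$0<\Delta_a(s)\le\Delta_a(t_1)+1+R'\le1+R'.$$
Thus $t_1-s\le2K(1+R')$, which implies $R'\le1+2R$. Finally, $\Delta_a(t_1)\ge\Delta_a(s)-1-R'$. ∎

Work on the event of Proposition 1, where only finitely many charts can be accepted. During step 4, all counts in $S$ are at least $cL$. Put
$$\zeta=\max_a\sup_{k\ge cL}|\hat\theta_a(k)-\theta_a|.$$
For counts $k\le k'$ reached in this step,
$$k'\big(\hat\theta_a(k')-\hat\theta_a(k)\big)=M_a(k')-M_a(k)-(k'-k)\big(\hat\theta_a(k)-\theta_a\big).$$
Since $A$ is $CL$-Lipschitz, there is a constant $C_1$ such that
$$\|A(t)-A(t')\|\le C_1\sum_a\big|M_a(N_a(t))-M_a(N_a(t'))\big|+C_1\zeta|t-t'|.$$

Let $\gamma=1/(8KC_1)$ and
$$R_{a,k}=\sup_{k'\ge k}\big(|M_a(k')-M_a(k)|-\gamma(k'-k)\big).$$
If $\zeta\le\gamma$, Lemma 4 applies with $R=C_1\sum_a\max_kR_{a,k}$, where $k$ ranges over the counts of arm $a$ during $[s,t_1]$.

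Let $\mathcal E$ be the event of Proposition 1, intersected with $\{\zeta\le\gamma\}$ and with
$$\Big\{C_1\sum_a\max_{k\le L^2}R_{a,k}\le R_0\Big\},\qquad R_0=C_2\log L.$$
For large $C_2$, Lemma 3 gives $\mathbb P_\theta(\mathcal E^c)=O(L^{-2})$. Every arm in $S$ is selected in step 4, because it starts below its smallest possible target. So $\Omega\le2+2R_0$ on $\mathcal E$.

For the expectation, let $t_0$ be the first time in step 4 at which the largest deficit is at most $2+2R_0$. On $\mathcal E$, Lemma 4 shows that the last selection of each arm occurs at or after $t_0$, and that $t_1-t_0\le4K(1+R_0)$. Applying the lemma within this window gives
$$\Omega\le2+2C_1\sum_a\ \max_{0\le i\le4K(1+R_0)}R_{a,N_a(t_0)+i}.$$
The time $t_0$ is a stopping time, so the samples not yet read at $t_0$ have their original joint law. By Lemma 3(c), each maximum is over $O(\log L)$ variables with exponential tails. Its expectation is $O(\log\log L)$. ∎

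### C3 Proof of Proposition 4

The event $\mathcal E^c$ contributes $O(1)$ to $\mathbb E_\theta\tau$. Indeed, the two phases use at most $L^2$ samples, and the fallback uses $O(L)$ fresh samples in expectation.

On $\mathcal E$, the fallback is not called and $S=S(\theta)$. The arms outside $S$ receive $O(\log L)$ pulls, and there are no such arms if $\theta\in\Theta_1$.

For $a\in S$ we have $|N_a-Ln_a^*(\theta)|\le C(L\zeta+\log L)$. Since $M_a(N_a)=N_a(\hat\theta_a-\theta_a)$, it follows that
$$L(\hat\theta_a-\theta_a)=\frac{M_a(N_a)}{n_a^*(\theta)}+O(L\zeta^2+\zeta\log L).$$
Combine this with (4) and a Taylor expansion of $T^*$. On $\mathcal E$,
$$\sum_{a\in S}N_a\le T^*(\theta)L+\bar\kappa(\theta)\log L+\sum_{a\in S}\frac{\partial_aT^*(\theta)}{n_a^*(\theta)}M_a(N_a)+C\big(\Omega+L\zeta^2+\zeta\log L+\log\log L\big).$$

Evaluate $M_a(N_a)$ at the end of the two phases, which is a stopping time bounded by $L^2$. It has mean zero and second moment at most $\sigma^2L^2$. By the Cauchy–Schwarz inequality on $\mathcal E^c$, its expectation on $\mathcal E$ is $O(1)$. Lemma 3(a) gives $\mathbb E_\theta\zeta^2=O(1/L)$, and Proposition 3 bounds the overshoot. Taking expectations proves both claims. ∎

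## Appendix D. Proof of Proposition 5

The left sides of (5) and (6) are linear in $\pi$. By a partition of unity, we may assume that $\pi$ is supported in the interior of one chart $U$. Write $\mathbb P$ and $\mathbb E$ for the joint law of $\theta\sim\pi$ and the data. We may also assume that $\tau<\infty$ almost surely.

### D1 A Robust Version of Program (1)

Let $\mathrm{Alt}_\eta(x)$ be the set of $\lambda$ whose closed $\eta$-neighborhood in $\Theta$ lies in $\mathrm{Alt}(x)$. Define $G^\eta$ as in (1), with $\mathrm{Alt}_\eta$ in place of $\mathrm{Alt}$.

**Lemma 5.** *There are $\alpha,c_0>0$ such that the following hold for small $\eta$, whenever $u\in U$ and $G^\eta(n,x,u)\ge1$.*

(a) *$|n|\ge T^*(u)-\eta^\alpha$.*

(b) *If $|n|\le T^*(u)+c_0$, then $n_a\ge c_0$ for every essential arm $a$.*

(c) *If $U\subset\Theta_1$, the distance from $(n,x)$ to $(n^*(u),x^*(u))$ tends to zero uniformly as $\eta+(|n|-T^*(u))^+\to0$.*

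*Proof.* Suppose $\eta_i\to0$, $(n_i,x_i,u_i)\to(n,x,u)$ and $G^{\eta_i}(n_i,x_i,u_i)\ge1$. Since $W$ is open, each $\lambda\in\mathrm{Alt}(x)$ eventually belongs to $\mathrm{Alt}_{\eta_i}(x_i)$. Therefore $G(n,x,u)\ge1$.

By compactness and the continuity of $T^*$ on $U$, the supremum of $T^*(u)-|n|$ over the admissible triples tends to zero with $\eta$. This supremum is a definable function of $\eta$, which gives (a).

If (b) failed for every $c_0$, a limit would be an optimal solution that omits an essential arm. If (c) failed, a limit would be a second optimal solution. ∎

### D2 Proof of (5)

Choose $\varrho>0$ so that $U$ contains the $\varrho$-neighborhood of the support of $\pi$, and $T^*$ varies by at most $c_0/4$ over distance $\varrho$ in $U$. After the algorithm stops, pull each arm until it has at least $k_0=\lceil2\sigma^2\varrho^{-2}\log L\rceil$ samples, and keep the answer. From now on $N$ and $\hat\theta$ include these pulls. Thus $\tau\ge|N|-Kk_0$, and $\tau=|N|$ if every $N_a>k_0$.

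Let $\Lambda(\lambda)$ be the log-likelihood ratio of the data under $\lambda$ relative to a fixed reference instance. When $\hat\theta\in U$,
$$\Lambda(\hat\theta)-\Lambda(\lambda)=D_N(\hat\theta,\lambda),\qquad \partial_a\Lambda(\theta)=\frac{N_a(\hat\theta_a-\theta_a)}{v(\theta_a)}. \tag{9}$$

*Step 1: the final counts are almost feasible.* Put $q=\max(1,1/\alpha)$ and $\eta=L^{-q}$. Fix an $\eta$-net of $\Theta$ with $O(L^{qK})$ points. For each net point $\lambda$, a change of measure and $\delta$-correctness give
$$\mathbb P_\theta\big(\lambda\in\mathrm{Alt}(\hat x),\ \Lambda(\theta)-\Lambda(\lambda)\le L-(qK+1)\log L\big)\le L^{-qK-1}.$$
Let $\mathcal G$ be the event that none of these events occurs and $\|\hat\theta-\theta\|<\varrho$. Then $\mathbb P(\mathcal G^c)=O(1/L)$.

Each point of $\mathrm{Alt}_\eta(\hat x)$ is within $\eta$ of a net point in $\mathrm{Alt}(\hat x)$. Use (9), the inequality $\Lambda(\theta)\le\Lambda(\hat\theta)$, and the Lipschitz continuity of $d$. On $\mathcal G$, either $|N|>(\max_UT^*+c_0)L$ or
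$$G^\eta(N,\hat x,\hat\theta)\ge L':=L-C\log L. \tag{10}$$

Define
$$H=\{\hat\theta\in U,\ N_a\ge c_0L/2\text{ for all }a\in E\},\qquad Z=\begin{cases}\tau-LT^*(\hat\theta)&\text{on }H,\\ \tau-LT^*(\theta)&\text{on }H^c.\end{cases}$$
Applying Lemma 5(a) and (b) to $N/L'$ gives
$$Z\ge-CL\ \text{ always},\qquad Z\ge-C\log L\ \text{ on }\mathcal G,\qquad Z\ge c_0L/2\ \text{ on }\mathcal G\setminus H. \tag{11}$$
In particular, $\mathbb EZ\ge-C\log L$.

*Step 2: the estimate has small average bias.* We integrate by parts against the prior, as in the averaged expansions of Woodroofe (1986). Fix $a\in E$ and put $\psi(\theta)=\pi(\theta)v(\theta_a)\partial_aT^*(\theta)$. For fixed data in $H$, identity (9) gives
$$\int\pi\,\partial_aT^*\,(\hat\theta_a-\theta_a)\,e^{\Lambda}\,d\theta=\frac1{N_a}\int\psi\,\partial_ae^{\Lambda}\,d\theta=-\frac1{N_a}\int(\partial_a\psi)\,e^{\Lambda}\,d\theta.$$
The event $H$ depends only on the data. Integrating over it yields
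$$\Big|\mathbb E\big[\mathbf 1_H\,\partial_aT^*(\theta)(\hat\theta_a-\theta_a)\big]\Big|\le\frac{2}{c_0L}\int|\partial_a\psi|\,d\theta .$$
Lemma 3(a) also gives $\mathbb E[\mathbf 1_H(\hat\theta_a-\theta_a)^2]=O(1/L)$.

On $U$, the function $T^*$ depends only on the essential coordinates. Taylor's formula therefore gives $\mathbb E[\mathbf 1_H(T^*(\hat\theta)-T^*(\theta))]=O(1/L)$. Hence
$$\mathbb E[\tau-LT^*(\theta)]\ge\mathbb EZ-C. \tag{12}$$
This proves (5).

### D3 Proof of (6)

Now let $U\subset\Theta_1$. Put $h_j=G_j(N/L,\hat x,\hat\theta)-1$ wherever this is defined. For a constant $C_3$, put $\omega=C_3L^{-1/2}\log L$.

**Lemma 6.** *Let $\mathcal B_j$ be the event that $\hat\theta\in U$, the pair $(N/L,\hat x)$ is within $\omega$ of $(n^*(\hat\theta),x^*(\hat\theta))$, and*
$$Lh_j\le e_j\log L-(K+1)\log\log L.$$
*Then $\mathbb P(\mathcal B_j)=O(1/\log L)$.*

*Proof.* We construct a prior $\mu$ on alternatives and apply $\delta$-correctness to it.

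The projection $(\lambda,x)\mapsto\lambda$ has constant rank $\nu=K-p_j+b_j$ on the manifold $\{g_j=0\}$. Its local image is thus a $\nu$-dimensional manifold $F$. For each nearby $x$, the local face $\{\lambda:g_j(\lambda,x)=0\}$ is a submanifold of $F$ of dimension $K-p_j$.

Since $\lambda_j^*$ has constant rank $r_j$, the set $\lambda_j^*(U)\subset F$ is covered by $O(\omega^{-r_j})$ balls of radius $\omega$. Its $C\omega$-neighborhood $F'$ in $F$ therefore has $\nu$-dimensional volume $O(\omega^{\nu-r_j})$. Let $\mu$ be the uniform distribution on $F'$, translated by $C_4w_j/L$. Here $w_j$ is the vector from Appendix A1 and $C_4$ is a large constant.

Fix data in $\mathcal B_j$ and put $\hat\lambda=\lambda_j(N/L,\hat x,\hat\theta)$. This point lies on the face of $\hat x$, within $O(\omega)$ of $\lambda_j^*(\hat\theta)$. Within distance $L^{-1/2}$ of $\hat\lambda$, that face contains at least $cL^{(K-p_j)/2}$ points that are $3/L$-separated. The balls of radius $1/L$ in $F$ about these points are disjoint and lie in $F'$. Each has volume at least $cL^{-\nu}$. Their translates thus have total $\mu$-mass at least
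$$cL^{(K-p_j)/2-\nu}\,\omega^{r_j-\nu}\ge c(\log L)^{-K}L^{-(r_j+b_j)/2}.$$

For large $C_4$, every point $\lambda$ in these translates satisfies $0<g_j(\lambda,\hat x)\le C/L$ componentwise and $\|\lambda-\hat\lambda\|\le CL^{-1/2}$. So $\lambda\in\mathrm{Alt}(\hat x)$, and the upper bound in (7) gives $D_N(\hat\theta,\lambda)\le L(1+h_j)+C$. By (3), (9) and the definition of $\mathcal B_j$,
$$\int_{\mathrm{Alt}(\hat x)}e^{\Lambda(\lambda)}\mu(d\lambda)\ge c\,\delta\,(\log L)\,L^{-K/2}e^{\Lambda(\hat\theta)}.$$

All counts are at least $cL$ on $\mathcal B_j$. Hence the quadratic lower bound on $d$ gives
$$\int e^{\Lambda(\theta)}\pi(\theta)\,d\theta\le CL^{-K/2}e^{\Lambda(\hat\theta)}.$$
Combine the last two displays and integrate over $\mathcal B_j$ under the reference law. We obtain
$$\delta\ge\int\mathbb P_\lambda\big(\tau<\infty,\ \lambda\in\mathrm{Alt}(\hat x)\big)\,\mu(d\lambda)\ge c\,\delta\,(\log L)\,\mathbb P(\mathcal B_j).\qquad∎$$

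We now finish the proof of (6). All arms are essential, so $\tau=|N|$ on $H$. Consider an outcome in $\mathcal G\cap H$ with $Z\le\log^2L$. Then (10) holds. By Lemma 5(c), the distance $\xi$ from $(N/L,\hat x)$ to $(n^*(\hat\theta),x^*(\hat\theta))$ is uniformly $o(1)$, and so is each $h_j$.

The point $\lambda_j(N/L,\hat x,\hat\theta)+C\eta w_j$ lies in $\mathrm{Alt}_\eta(\hat x)$. So (10) gives $h_j\ge-C(\log L)/L$. Applying (7) to the program in Assumption 2(c) yields
$$Z/L\ge c\,\xi^2+\sum_j\big(y_j(\hat\theta)h_j-Ch_j^2\big). \tag{13}$$
Each summand is increasing in $h_j$ near zero. Hence (13) implies $\xi\le\omega$ for a suitable $C_3$. If no event $\mathcal B_j$ occurs, then $Lh_j>e_j\log L-(K+1)\log\log L$ for every $j$, and (13) gives
$$Z\ge\kappa(\hat\theta)\log L-C\log\log L .$$

On the rest of $\mathcal G$, either $Z>\log^2L$ or $Z\ge c_0L/2$. Since $\kappa$ is Lipschitz on $U$, these bounds and (11) give
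$$\mathbb EZ\ge\mathbb E[\kappa(\theta)]\log L-C\log\log L-C\log L\Big(\sum_j\mathbb P(\mathcal B_j)+\mathbb E\big[\mathbf 1_H\|\hat\theta-\theta\|\big]\Big)-CL\,\mathbb P(\mathcal G^c).$$
The last two terms are $O(1)$. Together with (12), this proves (6). ∎

## Appendix E. Proofs for Section 5.4

### E1 Proof of Proposition 6

(a) Put $\lambda_a^\pm=f^{-1}(x_a\pm\varepsilon)$. Program (1) separates over arms, with constraints $n_ad(\theta_a,\lambda_a^\pm)\ge1$ and $\lambda_a^-<\theta_a<\lambda_a^+$. The two divergences have nonzero derivatives of opposite signs in $x_a$. So the unique optimum makes them equal, the constraint gradients are independent, the multipliers are positive, and the tangent space is trivial.

Each binding alternative changes one coordinate. It is non-degenerate because its multiplier is positive and the Hessian in the other coordinates has diagonal entries $n_{a'}^*/v(\theta_{a'})>0$.

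The derivative of $d(\theta_a,\lambda_a^-)-d(\theta_a,\lambda_a^+)$ in $\theta_a$ is the difference of the natural parameters of $\lambda_a^+$ and $\lambda_a^-$, which is positive. Hence $dx_a^*/d\theta_a>0$. It follows that $Dx^*$ is invertible, $r_j=K$ and $b_j=1$. Thus $e_j=-1/2$ for every $j$, and $\kappa=-T^*/2$.

(b) Substitute $\lambda=\theta+\varepsilon z$, $x=f(\theta)+\varepsilon w$ and $n=m/\varepsilon^2$. The functions $\varepsilon^{-2}d(\theta_a,\theta_a+\varepsilon z_a)$ and $(f(\theta+\varepsilon z)-f(\theta))/\varepsilon$ extend smoothly to $\varepsilon=0$.

At $\varepsilon=0$, the two inner problems minimize $\sum_am_az_a^2/(2v(\theta_a))$ subject to $\pm(\nabla f\cdot z-w)\ge1$. For $m>0$ and $|w|<1$, they have unique non-degenerate minimizers, with values
$$G_\pm=\frac{(1\pm w)^2}{2V(m)},\qquad V(m)=\sum_a\frac{v(\theta_a)(\partial_af)^2}{m_a}.$$
The outer problem has a unique solution, with $w=0$ and $m_a\propto|\partial_af|\sqrt{v(\theta_a)}$. The gradients of $G_\pm$ have equal $m$-components and opposite nonzero $w$-components. They are therefore independent, with equal positive multipliers. On the tangent space, the Hessian of the Lagrangian is a positive multiple of that of $V$. So this solution is non-degenerate.

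These local solutions persist smoothly for small $\varepsilon$, uniformly on the cube. We check that they are the global ones. Near the limiting $m$, the quadratic lower bound on $d$ keeps all inner minimizers $z$ bounded. They converge to the limiting minimizers, and (7) identifies them with the local solutions. So the perturbed outer solution is feasible.

Optimal pairs $(m,w)$ are consequently bounded. Each of their limit points is feasible at $\varepsilon=0$, because every fixed strict alternative $z$ remains an alternative for small $\varepsilon$. They therefore converge to the unique limiting solution, and (7) again gives uniqueness.

Finally, $x^*=f+O(\varepsilon)$ and $\lambda_\pm^*(\theta)=\theta+O(\varepsilon)$ in the $C^1$ norm. Thus $Dx^*\ne0$, $r_\pm=K$ and $b_\pm=1$. ∎

### E2 Proof of Proposition 7

Rescaling multiplies $n^*$, $y$, $T^*$ and $\kappa$ by a common constant. So take $\varepsilon=1/2$ and $d(u,u')=(u-u')^2$. Assume the means are distinct and $\theta_1$ is the largest. Put
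$$z=x-\tfrac12,\qquad s=\theta_1-z\in(0,1),\qquad t_a=\frac{\theta_a-z}{z+1-\theta_a}.$$

*The program.* Alternative $a\in[K]$ raises arm $a$ to $z+1$. Alternative $0$ lowers every arm above $z$ to $z$. The constraints are
$$G_a=\frac{n_a}{(1+t_a)^2}\ge1,\qquad G_0=\sum_an_a\big((\theta_a-z)^+\big)^2\ge1.$$
These alternatives are non-degenerate if no $\theta_a$ equals $z$, and each has $b_j=1$.

Let $s_0\le1/2$ be the unique solution of $\sum_a(t_a^+)^2=1$. For $s\ge s_0$, the least cost is $\sum_a(1+t_a)^2$, which increases in $s$. For $s\le s_0$, the unique cheapest way to satisfy $G_0\ge1$ is to add pulls of arm 1. The cost is then
$$\Phi(s)=s^{-2}+\sum_{a\ge2}\big((1+t_a)^2-(t_a^+)^2s^{-2}\big).$$
Since $\partial t_a/\partial s=(1+t_a)^2$,
$$\tfrac12\Phi'(s)=-s^{-3}+\sum_{a\ge2}\Psi_s(t_a),\qquad \Psi_s(t)=(1+t)^3+\frac{(t^+)^2}{s^3}-\frac{t^+(1+t)^2}{s^2}.$$

Stationarity in $n_a$ gives $y_a=(1+t_a)^2-y_0(t_a^+)^2$. There are two cases.

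- *Case I: $s=s_0$.* All $K+1$ constraints bind. Their gradients are independent, because $\sum_a(t_a^+)^2$ has positive derivative in $s$. Stationarity in $z$ gives $y_0=\sum_a(1+t_a)^3/\sum_at_a^+(1+t_a)^2$. All multipliers are positive exactly when $y_0<s^{-2}$, which is equivalent to $\Phi'(s_0)<0$.
- *Case II: $s<s_0$.* Here $\Phi'(s)=0$, constraint 1 is slack, and $y_0=s^{-2}$. The binding constraints have independent gradients in $n$ and positive multipliers. The solution is non-degenerate if $\Phi''(s)>0$.

*At most nine arms.* If $t\le0$, then $s^3\Psi_s(t)\le1/8$, strictly so unless $t=0$. If $0<t<t_1$, put $p=s(1+t)$, so that $t<p\le(1+t)/2$. Then
$$s^3\Psi_s(t)=(p-t)(p^2+pt-t)\le\frac{(1-t)(1+3t^2)}8<\frac18.$$
For $K\le9$, it follows that $\Phi'<0$ on $(0,s_0]$. The solution is therefore unique and falls in Case I.

*Degenerate instances form a null set.* All sets below are semialgebraic. If one had positive measure, it would contain an open set with a smooth selection of the offending minimizer.

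First, suppose $z=\theta_a$ on an open set, for some $a\ge2$, and vary $\theta_a$ alone. In Case I, the equation $\sum_{a'\ne a}(t_{a'}^+)^2=1$ cannot persist. In Case II, we have $K\ge10$, and
$$-s^{-3}+1+\sum_{a'\ne1,a}\Psi_s(t_{a'})$$
would vanish on an interval. With the signs of the $t_{a'}$ fixed, this is a rational function of $s$. It has poles at the distinct points $1+\theta_1-\theta_{a'}$, so it cannot vanish on an interval.

Second, suppose $\Phi'(s)=0$ on an open set, together with either $\Phi''(s)=0$ or $s=s_0$. Again $K\ge10$. Differentiate the identity $\Phi'(s)=0$ in $\theta_a$ for $a\ge2$, noting that $\partial s_0/\partial\theta_a$ is proportional to $t_a^+(1+t_a)^2$. We obtain $\Psi_s'(t_a)=\chi\,t_a^+$, with $\chi$ independent of $a$. This equation has no root in $(-1,0)$ and at most two positive roots. That contradicts the distinctness of the $t_a$.

Third, suppose $K\ge10$, $T^*$ is differentiable at $\theta$, and there are two non-degenerate solutions with $z'<z$. For each $a\ge2$, the envelope theorem gives
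$$\tfrac12\,\partial_aT^*=\frac{1-y_0(\theta_a-z)^+}{(z+1-\theta_a)^3}=\frac{1-y_0'(\theta_a-z')^+}{(z'+1-\theta_a)^3}.$$
As an equation in $\theta_a$, the last equality has no solution at or below $z'$. On each of $(z',z]$ and $(z,\theta_1)$, it reduces to a polynomial equation of degree at most four. This polynomial is nonzero because the two sides have different poles. There are thus at most eight solutions, whereas there are at least nine distinct means.

*The ranks.* The Jacobian determinant of $\lambda_a^*$ is $\partial x^*/\partial\theta_a$. So $e_a=-1/2$ where this derivative is nonzero, and $e_a=0$ where it vanishes on a neighborhood. If $x^*$ depends on some mean in $P$, then $r_0=K-|P|+1$ and $e_0=(|P|-2)/2$.

In Case I, the equation $\sum_{a\in P}t_a^2=1$ shows that $\partial x^*/\partial\theta_a$ is positive for $a\in P$ and zero otherwise. Also $\sum_{a\in P}y_a=\sum_{a\in P}n_a^*-y_0$. Substituting into (3) gives the first formula.

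In Case II, for $a\ge2$, the derivative $\partial x^*/\partial\theta_a$ is a positive multiple of $\Psi_s'(t_a)$. If it vanished on an open set, $s$ would stay fixed as $\theta_a$ varies, and $\Psi_s'$ would have infinitely many roots. So it is nonzero almost everywhere. If $P=\{1\}$, the stationarity equation
$$(\theta_1-z)^{-3}=\sum_{a\ge2}(z+1-\theta_a)^{-3}$$
gives $\partial x^*/\partial\theta_1>0$. Thus $x^*$ always depends on a mean in $P$. Since $\sum_{a\ge2}y_a=T^*-y_0$, the second formula follows.

*The limit.* We always have $\Phi(s)\ge s^{-2}$. As the means approach a common value, $\Phi\to s^{-2}$ in the $C^1$ norm on compact subsets of $(0,1)$, and $s_0\to1/(1+\sqrt K)$. So Case I eventually holds, with $P=[K]$. Then $t_a\to K^{-1/2}$, $y_0\to1+\sqrt K$ and $T^*\to(1+\sqrt K)^2$. The first formula gives $\kappa/T^*\to(\sqrt K-2)/2$. ∎
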